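# Augmented Match Weighted Estimators for All Numbers of Matches at Once: A Brownian Limit Under Extreme Propensity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmented match weighted (AMW) estimator of Xu, Zhang and Yang (2023) combines an outcome regression with weights obtained from $K$ matches on the propensity score. Its existing limit theory assumes strict overlap and concerns one deterministic sequence of values of $K$, although in practice $K$ is chosen from the data.

This article derives the joint limit over all $K$. If either nuisance model is correct, the root-$n$ error converges, uniformly over a growing range of $K$, to $Z+\sigma B(1/K)$, where $Z$ is normal and $B$ is an independent Brownian motion. The propensity score may approach zero and one, and its parameter may be estimated on the same sample without rounding. In regular designs the range is $1\le K=o(n^{3/4})$, which is sharp. When both models are correct, a data-driven number of matches gives an efficient estimator if and only if it diverges in probability. Minimizing a mean squared error anchored at $K=1$ fails this test: the selected $K$ has a finite, distribution-free limit.

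## 1 Introduction

Treated and control units in an observational study usually differ before treatment, so an estimator of the average treatment effect (ATE) must adjust for covariates. Two standard tools are propensity score matching (PSM; Rosenbaum and Rubin 1983) and augmented inverse probability weighting (AIPW; Robins, Rotnitzky and Zhao 1994). Matching avoids dividing by small probabilities, but it requires a choice of the number of matches $K$.

The theory of matching has developed separately for fixed and diverging $K$. Abadie and Imbens (2006, 2016) treated fixed $K$. Lin, Ding and Han (2023) showed that a diverging $K$ makes bias-corrected covariate matching efficient. He and Han (2024) treated PSM with $K\to\infty$ and $K=O(n^v)$ for some $v<1/2$. For a scalar covariate, Viel, Truquet and Yamane (2025) reached $K=o(n^{2/3})$, and Viel (2026) obtained root-$n$ error bounds without strict overlap. The estimated-score results of Abadie and Imbens (2016), He and Han (2024) and Galvao, Hounyo and Lu (2026) assume a correct score model and round the fitted coefficients, following Andreou and Werker (2012).

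Xu, Zhang and Yang (2023), hereafter XZY, introduced the AMW estimator. Their Theorems 1 and 3 state that under strict overlap it is asymptotically normal if either nuisance model is correct. They also show that it is efficient if both are. They select $K$ by minimizing an estimated mean squared error, with bias measured against the estimator at $K=1$. All these limit theorems concern a deterministic $K$, so they do not describe the estimator after selection.

We strengthen the ATE theorems of XZY in three ways. First, the central limit theorem becomes a functional limit theorem in $K$, which covers the fixed and diverging regimes together. Second, a moment condition replaces strict overlap, and the score density may jump or vanish. Third, the result holds at the exact root of the estimating equation for the score. To our knowledge, the functional limit and its consequences for selecting $K$ are new even for PSM with a known score.

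Several ideas come from earlier work. Bhattacharya and Mack (1987) studied nearest neighbor estimators at a single point as processes in the number of neighbors. For kernel methods, Escanciano, Jacho-Chávez and Lewbel (2014) and Armstrong and Kolesár (2018) studied uniformity in the bandwidth. Our decomposition and our use of exponential spacings follow Abadie and Imbens (2006, 2016). Our treatment of the estimated score adapts the Fourier method for conditional limit theorems (Holst 1979).

Section 2 reviews the estimator and Section 3 describes the choice of $K$. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the supplementary material.

## 2 A review of methodologies

### 2.1 Basic setup

We observe $n$ independent copies of $O=(X,A,Y)$, where $A\in\{0,1\}$ and $Y=Y(A)$. The potential outcomes are integrable. Write
$$e(X)=\mathbb P(A=1\mid X),\qquad u_a(X)=\mathbb E\{Y(a)\mid X\},\qquad \tau=\mathbb E\{Y(1)-Y(0)\}.$$
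Let $\mathbb P_n$ denote the sample average and $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb E)$.

The working models are $S_\alpha=e(X;\alpha)\in(0,1)$, with $\alpha\in\mathbb R^d$, and $u_a(X;\beta)$. Let $\theta^*=(\alpha^*,\beta^*)$ be a fixed value of $\theta=(\alpha,\beta)$, and put $R=Y-u_A(X;\beta^*)$. The score model is *correct* if $S_{\alpha^*}=e(X)$. The outcome model is *correct* if $u_a(X;\beta^*)=u_a(X)$ for both $a$.

**Assumption 1.** $\{Y(0),Y(1)\}\perp A\mid X$, $0<e(X)<1$, and $u_a(X;\beta^*)\in L^2$. For some finite $p,q>2$ with $1/p+1/q<1/2$,
$$\mathbb E\big[\{e(X)(1-e(X))\}^{1-p}\big]<\infty,\qquad \mathbb E|R|^q<\infty .$$

For bounded residuals, this asks for slightly more than one moment of the inverse propensities. One moment is needed for a finite efficiency bound whenever the conditional outcome variances are bounded below.

### 2.2 The AMW estimator

Let $\mathcal J_K(i)$ contain the $K$ units of the opposite arm whose scores $S_\alpha$ are closest to that of unit $i$. Put $M_i(K)=\#\{j:i\in\mathcal J_K(j)\}$ and $W_i(K)=1+M_i(K)/K$. The AMW estimator is
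$$
\hat\tau^\theta(K)=\mathbb P_n\{u_1(X;\beta)-u_0(X;\beta)\}+\frac1n\sum_{i=1}^n(2A_i-1)W_i(K)\{Y_i-u_{A_i}(X_i;\beta)\}.
$$
Taking $u_a(\cdot;\beta)\equiv0$ gives PSM.

## 3 Proposed methodology

Write $\hat\tau(K)=\hat\tau^{\hat\theta}(K)$ for the estimator with fitted parameters, and let $K_n$ be the largest candidate number of matches. We will show that $\hat\tau(K)$ has asymptotic variance $(V+\sigma^2/K)/n$. The anchored criterion of XZY, evaluated on the full sample with this variance, therefore selects
$$
\hat K_{\rm anc}\in\arg\min_{1\le K\le K_n}\Big[\hat\sigma^2/K+n\{\hat\tau(K)-\hat\tau(1)\}^2\Big].\tag{1}
$$
Theorem 3 shows that this choice is inefficient. It also justifies the following procedure, which removes the smallest candidates.

**Step 1.** Fit both working models.

**Step 2.** Fix $k_n\to\infty$ with $k_n\le K_n$. Choose $\hat K\in[k_n,K_n]$ by any rule, including the cross-validation of XZY, and report $\hat\tau(\hat K)$.

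**Step 3.** Draw $\lfloor n/2\rfloor$ units without replacement and repeat Steps 1 and 2 on them to obtain $\hat\tau^\dagger$. Use the distribution of $\hat\tau^\dagger-\hat\tau(\hat K)$ over such draws to estimate that of $\hat\tau(\hat K)-\tau$.

Step 3 is the half-sample jackknife histogram (Wu 1990).

## 4 Main theory

Define the subdensities $f_{a,\alpha}$ by $\mathbb P(A=a,S_\alpha\in ds)=f_{a,\alpha}(s)\,ds$. Set
$$
m_{a,\alpha}(s)=\mathbb E(R\mid A=a,S_\alpha=s),\qquad
w_\alpha=\frac{f_{0,\alpha}(S_\alpha)+f_{1,\alpha}(S_\alpha)}{f_{A,\alpha}(S_\alpha)},
$$
$$
\xi_\alpha=(2A-1)\{R-m_{A,\alpha}(S_\alpha)\},
$$
$$
\varphi_\alpha=u_1(X;\beta^*)-u_0(X;\beta^*)+m_{1,\alpha}(S_\alpha)-m_{0,\alpha}(S_\alpha)+w_\alpha\xi_\alpha .
$$
We drop the subscript at $\alpha=\alpha^*$ and define
$$\sigma^2=\tfrac12\mathbb E\{(w^2-1)\xi^2\}.$$

The next two assumptions are imposed for $a=0,1$, uniformly over $\alpha\in\mathcal N$. Here $\mathcal N=\{\alpha^*\}$ when $\theta$ is fixed, and $\mathcal N$ is a neighborhood of $\alpha^*$ when $\theta$ is estimated. Let $H_\alpha(t)=\min\{\mathbb P(S_\alpha\le t),\mathbb P(S_\alpha\ge t)\}$.

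**Assumption 2.** The subdensity $f_{a,\alpha}$ exists and has bounded total variation on $\mathbb R$. For some $0\le\nu<1/2-1/p$, the integral $\int H_\alpha(t)^\nu\,|dm_{a,\alpha}|(t)$ is bounded.

Continuously differentiable $f_a$ and $m_a$ on a compact interval satisfy this with $\nu=0$. A positive $\nu$ allows $m_a$ to be unbounded in the tails.

**Assumption 3.** $K_n\to\infty$, and one of the following holds.

(a) $n^{1/2+\nu}(K_n/n)^{1-1/p}\to0$. Under strict overlap, $1/p$ may be replaced here by zero.

(b) $K_n=o(n^{3/4})$. The two subdensities are bounded below on a common interval and vanish outside it, and $m_{a,\alpha}$ is Lipschitz there.

(c) $K_n=o(n)$, and the outcome model is correct.

Case (a) always allows $K_n$ to grow as a power of $n$.

### 4.1 Asymptotic distribution with fixed $\theta$

**Theorem 1.** *Suppose Assumptions 1–3 hold and either working model is correct. Define $\mathcal E_n$ by*
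$$
\sqrt n\{\hat\tau^{\theta^*}(K\wedge K_n)-\tau\}=\mathbb G_n\varphi+\mathcal E_n(K),\qquad K\ge1 .
$$
*Then, in $\mathbb R\times\ell^\infty(\mathbb N)$,*
$$
(\mathbb G_n\varphi,\ \mathcal E_n)\Rightarrow\big(Z,\ \{\sigma B(1/K)\}_{K\ge1}\big),\tag{2}
$$
*where $Z\sim N(0,\operatorname{Var}\varphi)$ and $B$ is an independent standard Brownian motion.*

Thus a fixed $K$ gives variance $\operatorname{Var}\varphi+\sigma^2/K$, and every diverging $K\le K_n$ gives $\operatorname{Var}\varphi$. If both models are correct, $\varphi-\tau$ is the efficient influence function of Hahn (1998).

Theorem 1 also corrects the variance under a misspecified outcome model. The proof in XZY sets $m_a=0$ and arrives at the AIPW expansion, but $m_a$ need not vanish. With a correct score, the AIPW summand is
$$\varphi+(A-S)\{m_1(S)/S+m_0(S)/(1-S)\},$$
and these two terms are uncorrelated. Hence at fixed $\theta^*$ and diverging $K$, AMW is at least as precise as AIPW. Section 5 gives a case where the variance displayed by XZY is incorrect.

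### 4.2 Asymptotic distribution with estimated $\theta$

**Assumption 4.**

(i) The estimator $\hat\alpha$ is consistent for $\alpha^*$ and, with probability tending to one, solves $\Psi_n(\alpha):=\sum_i\psi(O_i;\alpha)=0$. The vector $\psi=\psi(O;\alpha^*)\in\mathbb R^d$ is centered and square integrable. The matrix $\mathbb E\,\partial_\alpha\psi(O;\alpha^*)$ is nonsingular, and we normalize it to $-\mathrm{Id}$. Also, $\sqrt n(\hat\beta-\beta^*)=\mathbb G_n\psi_\beta+o_p(1)$ for some $\psi_\beta\in L^2$. Near $\theta^*$, the maps $\psi(O;\cdot)$, $e(X;\cdot)$ and $u_a(X;\cdot)$ are continuously differentiable, and their derivatives have a square-integrable envelope.

(ii) There is an interval $I_0$ with $\mathbb P(S\in I_0)>0$ such that every subinterval $I$ of positive probability satisfies, for some $\varepsilon>0$,
$$\sup_{|\alpha-\alpha^*|\le\varepsilon,\ |t|\ge1/\varepsilon}\big|\mathbb E\{e^{\mathrm it^\top\psi(O;\alpha)}\mid S_\alpha\in I\}\big|<1 .$$

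(iii) If the outcome model is incorrect, $v_\alpha=A/S_\alpha+(1-A)/(1-S_\alpha)$ is differentiable in $L^2$ at $\alpha^*$, with derivative $\dot v$.

Part (ii) is Cramér's condition. Proposition 1 below verifies it for logistic regression.

Let $\dot\tau_\alpha=0$ if the outcome model is correct, and $\dot\tau_\alpha=\mathbb E(\dot v\,\xi)$ otherwise. With $\dot u_a=\partial_\beta u_a(X;\beta^*)$, put
$$
\dot\tau_\beta=\mathbb E\{\dot u_1-\dot u_0-(2A-1)w\,\dot u_A\},\qquad
\tilde\varphi=\varphi+\dot\tau_\alpha^\top\psi+\dot\tau_\beta^\top\psi_\beta,\qquad V=\operatorname{Var}\tilde\varphi .
$$

**Theorem 2.** *Suppose Assumptions 1–4 hold and either working model is correct. Then Theorem 1 holds for $\hat\tau(K)$, with $\tilde\varphi$ in place of $\varphi$, with $Z\sim N(0,V)$, and with the same $\sigma$. If both models are correct, then $\tilde\varphi=\varphi$ and $V$ is the semiparametric efficiency bound.*

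For a correct score fitted by maximum likelihood with information $\mathcal I$, we have $V=\operatorname{Var}\varphi-\dot\tau_\alpha^\top\mathcal I^{-1}\dot\tau_\alpha$. For PSM, the marginal variances are then those of Abadie and Imbens (2016) and He and Han (2024).

### 4.3 Asymptotic distribution with data-driven $K$

**Theorem 3.** *Assume the conditions of Theorem 2 and $\sigma>0$. Let $\hat K$ be any random element of $\{1,\dots,K_n\}$.*

*(i) The expansion $\sqrt n\{\hat\tau(\hat K)-\tau\}=\mathbb G_n\tilde\varphi+o_p(1)$ holds if and only if $\hat K\to\infty$ in probability.*

*(ii) For every $z>0$, with $\Phi$ the standard normal distribution function,*
$$\limsup_n\mathbb P\big\{\sqrt n|\hat\tau(\hat K)-\tau|>z(V+\sigma^2)^{1/2}\big\}\le4\{1-\Phi(z)\}.$$

*(iii) Almost surely, $1/K+\{B(1/K)-B(1)\}^2$ has a unique minimizer $K^*$ over the positive integers. If $\hat\sigma^2\to\sigma^2$ in probability, then*
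$$\big(\hat K_{\rm anc},\ \sqrt n\{\hat\tau(\hat K_{\rm anc})-\tau\}\big)\Rightarrow\big(K^*,\ Z+\sigma B(1/K^*)\big).$$
*The last variable has mean zero and variance at least $V+0.15\,\sigma^2$.*

*(iv) For Steps 1–3, the conditional law of $\sqrt n\{\hat\tau^\dagger-\hat\tau(\hat K)\}$ given the data converges weakly in probability to $N(0,V)$.*

The law of $K^*$ does not depend on the distribution of the data. Even when $\sigma$ is known, rule (1) retains at least 15% of the excess variance of single matching.

## 5 Examples

**Proposition 1.** *Let the score model be logistic and fitted by maximum likelihood.*

*(i) Suppose one covariate with a nonzero coefficient in $\alpha^*$ has a conditional density given the others. Suppose also that, for some interval $I_0$ of positive probability, $\mathbb E(XX^\top\mid S\in I)$ is nonsingular for every subinterval $I$ of positive probability. Then Assumption 4(ii) holds.*

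*(ii) Let $X$ consist of an intercept and a nondegenerate Gaussian vector, and let the logistic model be correct with nonzero slope. Suppose the $u_a$ are polynomials, $\mathbb EY^4<\infty$, and linear outcome models are fitted by least squares. Then Theorem 2 applies whenever $K_n\to\infty$ and $K_n=O(n^v)$ for some $v<1/2$.*

In part (ii), the propensity score has support $[0,1]$, so strict overlap fails. The next example shows that the exponent $3/4$ in Assumption 3(b) cannot be improved.

**Proposition 2.** *Let $X$ have density $1/(x\log2)$ on $[1/3,2/3]$, and let $S=e(X)=X$. Let $Y(a)=aX+\epsilon$, where $\epsilon$ is independent of $(X,A)$, bounded, centered and of unit variance. Take $u_a(\cdot;\beta^*)=0$. If $K/n^{3/4}\to t\in[0,\infty)$ and $K\to\infty$, then*
$$
\sqrt n\{\hat\tau^{\theta^*}(K)-\tau\}\Rightarrow N\Big(\frac{3\log2}{16}\,t^2,\ \operatorname{Var}X+\mathbb E\frac1{X(1-X)}\Big).
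$$

In this example, the formula in Theorem 1 of XZY has $\mathbb E\{X(1-X)\}\ge2/9$ in place of $\operatorname{Var}X\le1/36$.

## 6 Discussion

The Brownian motion has a simple source. As $K$ increases, the number of times a unit is used as a match behaves like a random walk. The weight $W_i(K)-1$ is the running mean of that walk, and running means have covariance proportional to $1/\max(K,L)$.

Our results concern the ATE with a fixed number of nuisance parameters. We have not treated the effect on the treated or the ordinary bootstrap. Theorem 3(iii) concerns the full-sample criterion (1). The split-sample implementation of XZY is covered by parts (i) and (ii), but we have not derived its exact limit when $K=1$ is a candidate.

# Supplementary material

Positive constants $c,C$ do not depend on $n$, $K$ or $\alpha\in\mathcal N$. Quantities indexed by a unit, such as $S_i,w_i,\xi_i$, are evaluated at the value of $\alpha$ under discussion. In Lemmas 1, 2 and 6 we suppress $\alpha$ throughout.

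If the opposite arm has fewer than $K$ units, $\mathcal J_K(i)$ is that whole arm. Since $K_n=o(n)$, the probability that this occurs for some $K\le K_n$ is exponentially small. Paths are held constant after $K_n$, so they lie in the separable space of convergent sequences.

## S1 Proof for Theorem 1

### S1.1 Decomposition

Put $\tau(\alpha)=\mathbb E\varphi_\alpha$ and $\Delta_i(K)=W_i(K)-w_i$. For a set $D$ of scores, define
$$
N_n^D(K)=n^{-1/2}\sum_i1\{S_i\in D\}\Delta_i(K)\xi_i .
$$
The matching bias is
$$
b_n(K)=n^{-1/2}\sum_j(2A_j-1)\Big\{m_{1-A_j,\alpha}(S_j)-\frac1K\sum_{i\in\mathcal J_K(j)}m_{1-A_j,\alpha}(S_i)\Big\}.
$$
Substitute $(2A_i-1)R_i=\xi_i+(2A_i-1)m_{A_i,\alpha}(S_i)$ into the estimator. When both arms have at least $K$ units, this gives
$$
\sqrt n\{\hat\tau^{(\alpha,\beta^*)}(K)-\tau(\alpha)\}=\mathbb G_n\varphi_\alpha+N_n^{\mathbb R}(K)+b_n(K).\tag{S1}
$$
Jensen's inequality and Assumption 1 give $\|w_\alpha\|_p+\|\xi_\alpha\|_q\le C$.

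Let $S_i^{+K}$ and $S_i^{-K}$ be the $K$th scores of the same arm to the right and left of $S_i$, or $\pm\infty$ if they do not exist. A point $z>S_i$ has $i$ among its $K$ nearest units of that arm exactly when $2z-S_i<S_i^{+K}$, apart from ties. Therefore, almost surely,
$$
M_i(K)=\#\Big\{j:A_j\ne A_i,\ \tfrac12(S_i+S_i^{-K})<S_j<\tfrac12(S_i+S_i^{+K})\Big\}.\tag{S2}
$$

### S1.2 Large values of $K$

**Lemma 1.** *We have $\|W_1(K)\|_p\le C$. For each $2\le p'<p$, there is $c>0$ such that, for $1\le k\le n$,*
$$\Big\|\max_{k\le K\le2k}|\Delta_1(K)|\Big\|_{p'}\le C(1/k+k/n)^c .$$

*Proof.* Fix an arm $a$. Let $F_a$ be the distribution function of the score in that arm, and put $U_j=F_a(S_j)$. Given the treatments, the $U_j$ are independent. They are uniform in arm $a$. In the other arm they have a density $\varrho$, which is the ratio of the conditional score densities composed with $F_a^{-1}$. Thus $\|\varrho\|_{L^p[0,1]}\le C\|w\|_p\le C$.

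Given $N$ independent uniform points and $u\in[0,1]$, let $T_K(u)$ be the larger of the distances from $u$ to the $K$th point on each side. An endpoint of $[0,1]$ replaces a missing point. If $N\ge K$, wrapping the interval into a circle shows that each distance is dominated by a $K$th uniform order statistic. Hence $\mathbb ET_K(u)^r\le C_r\{K/(N+1)\}^r$ for $r>0$, and this is trivial if $N<K$. For $N\sim\mathrm{Bin}\{n-1,\mathbb P(A=a)\}$, it follows that
$$
\mathbb E\,T_K(u)^r\le C_r(K/n)^r .\tag{S3}
$$

Let $A_1=a$, and form $T_K$ from the other points of arm $a$. By (S2), $M_1(K)$ is at most the number of opposite-arm $U_j$ within $T_K(U_1)$ of $U_1$. Given the treatments and the points of arm $a$, this number is binomial with mean at most $2nT_K(U_1)\varrho^*(U_1)$, where $\varrho^*$ is the Hardy–Littlewood maximal function. A binomial variable with mean $\mu$ has $p$th moment at most $C(1+\mu^p)$. The first claim follows from (S3), applied given $U_1$, and $\|\varrho^*\|_p\le C\|\varrho\|_p$.

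For the second claim, put $\eta=(1/k+k/n)^{1/7}$ and $h=3k/(n\eta)$. The maximum is at most $2W_1(2k)+w_1$, which is bounded in $L^p$. We may therefore assume that $\eta$ is small.

Call $s$ *good* if $f_a(s)\ge\eta$ and the variations of $f_0$ and $f_1$ on $[s-h,s+h]$ sum to at most $\eta^3$. The integral of this sum over $s$ is at most $Ch$. Hence
$$\mathbb P(A_1=a,\ S_1\text{ is not good})\le\eta+Ch/\eta^3\le C\eta .$$

Condition on $A_1=a$ and on a good $S_1=s$. For each interval $I\subset[s-h,s+h]$, the number of other units of arm $a'$ in $I$ has mean $nf_{a'}(s)|I|+O(k\eta^2)$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality given the number of points in the window. It shows that the largest deviation of these counts from their means has expectation $O(\sqrt{nh})$. That deviation exceeds $k\eta^2$ with probability at most $Ck^{-1/2}\eta^{-5/2}\le C\eta$.

Outside this event, $S_1^{\pm K}$ lie in the window for all $K\le2k$, because $nf_a(s)h\ge3k$. Moreover $nf_a(s)|S_1^{\pm K}-s|=K+O(k\eta^2)$. Since $w_1\le C/\eta$, (S2) gives
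$$M_1(K)=(w_1-1)K+O(k\eta).$$
Thus the maximum is $O(\eta)$ except with probability $C\eta$. Hölder's inequality bounds its $L^{p'}$ norm by $C\eta+C\eta^{1/p'-1/p}$. ∎

Summing over dyadic blocks gives
$$
\Big\|\max_{k\le K\le K_n}|\Delta_1(K)|\Big\|_2\le C\{k^{-c}+(K_n/n)^c\}.\tag{S4}
$$

**Lemma 2.** *For every Borel set $D$,*
$$\mathbb E\max_{k\le K\le K_n}|N_n^D(K)|\le C\{k^{-c}+(K_n/n)^c\}.$$

*Proof.* It suffices to bound the expected maximum over $k\le K\le2k$ by $C(1/k+k/n)^c$. Let $\Delta_i^*$ be the maximum of $|\Delta_i(K)|$ over this block.

For $K\le L$, the differences $M_i(L)-M_i(K)$ are nonnegative and sum to at most $n(L-K)$. Also $\sum_iM_i(K)\le nK$. Consequently,
$$n^{-1}\sum_i|W_i(L)-W_i(K)|\le2(L-K)/L .$$
Choose $p'<p$ and $\vartheta>0$ with $(2-\vartheta)/p'+2/q\le1-\vartheta$. By Hölder's inequality, for $K,L$ in the block,
$$
n^{-1}\sum_i\{W_i(L)-W_i(K)\}^2\xi_i^2\le C\,\big|(L-K)/k\big|^{\vartheta}\,\Gamma^2,
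$$
where
$$
\Gamma^2=\Big[n^{-1}\sum_i\{(\Delta_i^*)^{2-\vartheta}\xi_i^2\}^{1/(1-\vartheta)}\Big]^{1-\vartheta},\qquad
\mathbb E\Gamma^2\le\|\Delta_1^*\|_{p'}^{2-\vartheta}\|\xi\|_q^2 .
$$

Given all scores and treatments, the weights are fixed and the $\xi_i$ are independent and centered. We may therefore symmetrize with independent signs. Given the data, the symmetrized process is sub-Gaussian for the metric $C\Gamma|(L-K)/k|^{\vartheta/2}$. Dudley's entropy bound yields
$$\mathbb E\max_{k\le K\le 2k}|N_n^D(K)-N_n^D(k)|\le C\,\mathbb E\Gamma .$$
Finally, $\mathbb EN_n^D(k)^2\le\|\Delta_1^*\|_{p'}^2\|\xi\|_q^2$. Now apply Lemma 1. ∎

### S1.3 Fixed values of $K$

In this subsection $\alpha_n\to\alpha^*$ is deterministic. For Theorem 1, take $\alpha_n=\alpha^*$. In either setting, $S_{\alpha_n}\to S$ almost surely.

**Lemma 3.** *Every subsequence has a further subsequence with the following property. For almost every $s$ under the law of $S$, and every $s_n\to s$,*
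$$f_{a,\alpha_n}(s_n)\to f_a(s)>0,\qquad m_{a,\alpha_n}(s_n)\to m_a(s).$$
*Moreover, $w_{\alpha_n}\to w$, $\xi_{\alpha_n}\to\xi$ and $\varphi_{\alpha_n}\to\varphi$ in $L^2$.*

*Proof.* The functions $f_{a,\alpha_n}$ are uniformly bounded and have uniformly bounded variation. For large $n$, the same holds for $m_{a,\alpha_n}$ on each compact subinterval of $\{H_{\alpha^*}>0\}$ with positive probability. This follows from Assumption 2 and $\int|m_{a,\alpha_n}|f_{a,\alpha_n}\le\mathbb E|R|$.

Apply Helly's selection theorem to the monotone parts of these functions. Along a subsequence they converge in the stated sense, outside a countable set. To identify the limits, pass to the limit in $\mathbb E\{1(A=a)g(S_{\alpha_n})\}$ and $\mathbb E\{1(A=a)Rg(S_{\alpha_n})\}$, for continuous $g$ with compact support in $\{H_{\alpha^*}>0\}$. Positivity follows from $0<e(X)<1$.

This gives almost sure convergence of the three variables along the subsequence. Let $1/r=1/p+1/q$, so that $r>2$. The variables $w_\alpha$, $\xi_\alpha$ and $w_\alpha\xi_\alpha$ are bounded in $L^r$. So is $m_{a,\alpha}(S_\alpha)$, because
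$$\mathbb E|m_{a,\alpha}(S_\alpha)|^r=\mathbb E\{1(A=a)w_\alpha|m_{a,\alpha}(S_\alpha)|^r\}\le\|w_\alpha\|_p^r\|R\|_q^r .$$
Uniform integrability completes the proof. ∎

**Lemma 4.** *Fix $K\le L$. If $g_n(O)$ is bounded in $L^2$, then $n^{-1}\sum_i\Delta_i(K)g_n(O_i)=o_p(1)$. If $g_n(O)$ is bounded in $L^{q/2}$, then*
$$n^{-1}\sum_i\Big\{\Delta_i(K)\Delta_i(L)-\frac{w_i^2-1}{2L}\Big\}g_n(O_i)=o_p(1).$$

*Proof.* Work along a subsequence as in Lemma 3 on which $(w(O),g_n(O))$ also converges in law. Condition on $O_1,O_2$. Almost surely, their limiting scores $s_1,s_2$ are distinct points at which Lemma 3 applies. The four point processes
$$\{n(S_j-S_i):j\ge3,\ A_j=a\},\qquad i=1,2,\quad a=0,1,$$
then converge to independent Poisson processes with rates $f_a(s_i)$.

By (S2), the sequences $M_1(\cdot)$ and $M_2(\cdot)$, up to index $L$, converge in law to independent random walks. Given two independent standard exponentials $E,E'$, a step is Poisson with mean $(w-1)(E+E')/2$. A step therefore has mean $w-1$ and variance
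$$(w-1)+(w-1)^2/2=(w^2-1)/2 .$$
In the limit, conditionally on $w$, we thus have $\mathbb E\Delta(K)=0$ and $\mathbb E\Delta(K)\Delta(L)=(w^2-1)/(2L)$.

In either claim, the summands are exchangeable. By Lemma 1 and Hölder's inequality, they are bounded in $L^r$ for some $r>1$. We have just shown that the first two converge in law to independent copies of a centered variable. Truncate the summands at a fixed level. The second moment of their average then converges to the squared mean of the truncated limit. As the level grows, this mean and the $L^1$ truncation error both vanish. ∎

**Lemma 5.** *Let $D$ be an interval or the complement of one, and let $g(O)$ be a square-integrable vector. At $\alpha=\alpha_n$,*
$$(\mathbb G_ng,\ N_n^D)\Rightarrow\big(Z_g,\ \{\sigma_DB(1/K)\}_{K\ge1}\big),$$
*where $Z_g\sim N(0,\operatorname{Var}g)$ is independent of $B$, and $\sigma_D^2=\frac12\mathbb E\{1(S\in D)(w^2-1)\xi^2\}$.*

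*Proof.* By Lemma 2 and the continuity of $B$ at zero, it suffices to treat finitely many $K$. By $L^2$ approximation and the Cramér–Wold device, we may take $g$ bounded and scalar. Put $\bar g_n=\mathbb E(g\mid S_{\alpha_n},A)$, and pass to a subsequence on which $\mathbb E(g-\bar g_n)^2$ converges to some $v_0$.

Given the scores and treatments, the vectors
$$\big(g(O_i)-\bar g_n(O_i),\ \{1(S_i\in D)\Delta_i(K)\xi_i\}_K\big)$$
are independent and centered. They are bounded in $L^r$ for some $r>2$, so the conditional Lyapunov condition holds in probability.

Apply Lemma 4 to the functions
$$1(S_{\alpha_n}\in D)\,\mathbb E\{(g-\bar g_n)\xi_{\alpha_n}\mid S_{\alpha_n},A\},\qquad 1(S_{\alpha_n}\in D)\,\mathbb E(\xi_{\alpha_n}^2\mid S_{\alpha_n},A).$$
Together with Lemma 3 and the weak law, this gives the limits of the average conditional covariances. They are $v_0$ for the first coordinate, zero between it and the others, and $\sigma_D^2/\max(K,L)$ among the others.

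The conditional characteristic function therefore converges in probability to that of this Gaussian law. The remaining term $\mathbb G_n\bar g_n$ is a function of the conditioning variables and is asymptotically $N(0,\operatorname{Var}g-v_0)$. The claim follows. ∎

### S1.4 Matching bias

Let $\omega_j=\max_{i\in\mathcal J_{K_n}(j)}|m_{1-A_j,\alpha}(S_i)-m_{1-A_j,\alpha}(S_j)|$. When both arms have at least $K_n$ units, $\max_{K\le K_n}|b_n(K)|\le n^{-1/2}\sum_j\omega_j$.

**Lemma 6.** *(i) We have $\mathbb E\omega_1\le Cn^\nu(K_n/n)^{1-1/p}$. Under strict overlap, $1/p$ may be replaced by zero.*

*(ii) Under the density and Lipschitz conditions of Assumption 3(b), with probability $1-O(n^{-4d})$,*
$$\max_{K\le K_n}|b_n(K)|\le Cn^{-1/2}\{K_n^2/n+(K_n\log n)^{1/2}+\log^2n\}.$$

*Proof.* (i) Condition on $A_1=1-a$. Let $E_t$ be the event that $t$ lies between $S_1$ and one of its $K_n$ matches. Then $\omega_1\le\int1(E_t)\,|dm_a|(t)$.

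On $E_t$, fewer than $K_n$ scores of arm $a$ lie strictly between $S_1$ and $t$. Hence $|U_1-F_a(t)|\le T$, where $T=T_{K_n}(F_a(t))$. Given the other units, this has probability at most $\|\varrho\|_p(2T)^{1-1/p}$. By (S3), $\mathbb P(E_t)\le C(K_n/n)^{1-1/p}$.

Suppose that $nH(t)<1$, say with $H(t)=\mathbb P(S\le t)$. Then $E_t$ requires either $S_1\le t$ or a score of arm $a$ that is at most $t$. The Cauchy–Schwarz inequality gives
$$\mathbb P(E_t)\le CH(t)+C(K_n/n)^{1-1/p}\{nH(t)\}^{1/2}.$$
In all cases, therefore, $\mathbb P(E_t)\le C(K_n/n)^{1-1/p}\{nH(t)\}^\nu$. Integrate this using Assumption 2. Under strict overlap, $\varrho$ is bounded, which gives the stated improvement.

(ii) Let $n_a(I)$ count the scores of arm $a$ in $I$. Apply Bernstein's inequality on a grid of mesh $1/n$. With probability $1-O(n^{-4d})$, for both arms and all intervals $I$,
$$
\Big|n_a(I)-n\int_If_a\Big|\le C\{(n|I|\log n)^{1/2}+\log n\}.\tag{S5}
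$$
Work on this event. If $K\ge\log^2n$, all matching radii are at most $r=C_1K/n$, for a large constant $C_1$. For smaller $K$ they are $O(\log^2n/n)$, and the Lipschitz condition gives the claim directly.

Let $K\ge\log^2n$. The contribution of donor arm $a$ to $\sqrt n\,b_n(K)$ is $\pm\int Q(t)m_a'(t)\,dt$, where the integral is over the support and
$$Q(t)=\sum_{j:A_j=1-a}\Big[1(S_j>t)-\frac1K\sum_{i\in\mathcal J_K(j)}1(S_i>t)\Big].$$
Only the $O(K)$ units with $|S_j-t|\le r$ contribute. Let $\varepsilon(t)$ be $(\log n/K)^{1/2}$ plus the variations of $f_0$ and $f_1$ on $[t-2r,t+2r]$. By (S5), every interval $I$ in this window satisfies
$$n_{a'}(I)=nf_{a'}(t)|I|+O\{K\varepsilon(t)\},\qquad a'=0,1.$$

Put $h=K/\{2nf_a(t)\}\le r$. Each unit with $|S_j-t|\le r$ has matching radius $h+O\{K\varepsilon(t)/n\}$. Its summand therefore equals $\kappa\{(S_j-t)/h\}+O\{\varepsilon(t)\}$, where
$$\kappa(x)=\tfrac12\int_0^1\{1(0<x<y)-1(-y<x\le0)\}\,dy .$$
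The two intervals in this formula have equal length, so the sum of the $\kappa$ terms is $O\{K\varepsilon(t)\}$. Thus $|Q(t)|\le CK\varepsilon(t)$. Finally, $\int_0^1\varepsilon(t)\,dt\le C\{K/n+(\log n/K)^{1/2}\}$. ∎

### S1.5 Double robustness and conclusion

If the outcome model is correct, then $m_{a,\alpha}=0$. Hence $b_n=0$ and $\tau(\alpha)=\tau$ for all $\alpha$.

If the score model is correct, then $v_{\alpha^*}=w$. Conditioning on $X$ gives
$$
\tau(\alpha)-\tau=-\mathbb E(v_{\alpha^*}\xi_\alpha),\tag{S6}
$$
which vanishes at $\alpha^*$ because $\mathbb E(\xi\mid S,A)=0$.

In every case of Assumption 3, we now have $\max_{K\le K_n}|b_n(K)|=o_p(1)$. Theorem 1 follows from (S1) and Lemma 5. ∎

## S2 Proof for Theorem 2

We must pass from deterministic $\alpha_n$ to $\hat\alpha$. The observations whose scores lie in a narrow strip smooth the estimating equation, but they do not affect matches away from that strip. Two disjoint strips let us treat every unit.

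### S2.1 A local limit bound

Assumption 4(i) gives the usual expansion $\sqrt n(\hat\alpha-\alpha^*)=\mathbb G_n\psi+o_p(1)$. Use the maximum norm on $\mathbb R^d$. Partition $\mathbb R^d$ into cubes of side $\ell=n^{-4}$, and let $\tilde\alpha$ be the center of the cube containing $\hat\alpha$. Put $\lambda=\sqrt n\,\ell$. This grid is used only in the proof.

Fix $\varepsilon>0$ and $\bar h<\infty$. Let $\Omega_n$ be the event that $\hat\alpha$ is a root, that $|\hat\alpha-\alpha^*|\le\bar h/\sqrt n$, and that
$$\sup_{|\alpha-\alpha^*|\le2\bar h/\sqrt n}\|n^{-1}\partial_\alpha\Psi_n(\alpha)+\mathrm{Id}\|\le\varepsilon .$$
By the uniform law of large numbers, $\liminf_n\mathbb P(\Omega_n)\to1$ as $\bar h\to\infty$.

Let $\mathcal A_n$ be the set of the $O(\lambda^{-d})$ centers within $2\bar h/\sqrt n$ of $\alpha^*$. On $\Omega_n$, we have $\tilde\alpha\in\mathcal A_n$ and $|\Psi_n(\tilde\alpha)|\le(1+\varepsilon)n\ell/2$. Choose a smooth, compactly supported $\chi\ge0$ with $\chi\ge1$ on $\{|x|\le(1+\varepsilon)/2\}$ and $\int\chi\le(1+2\varepsilon)^d$. Then
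$$
1(\Omega_n,\ \tilde\alpha=\alpha)\le\chi_\alpha:=\chi\{\Psi_n(\alpha)/(n\ell)\}.\tag{S7}
$$

Fix an interval $I\subset I_0$ of positive probability. Let $\mathcal G_\alpha^I$ be generated by the indicators $1(S_{\alpha,i}\in I)$ and by the observations with $S_{\alpha,i}\notin I$. Given $\mathcal G_\alpha^I$, the other $n_I$ observations are independent draws from the law of $O$ given $S_\alpha\in I$. Let $c_\alpha$ be the characteristic function of $\psi(O;\alpha)$ under this law, after centering.

For $\alpha$ near $\alpha^*$ and all $t$,
$$|c_\alpha(t)|\le\exp\{-c\min(|t|^2,1)\}.$$
Indeed, Assumption 4(ii) gives this for large $t$. It also implies that the conditional covariance at $\alpha^*$ is nonsingular and that $|c_{\alpha^*}(t)|<1$ for $t\ne0$. Small $t$ are then covered by Taylor's formula and the envelope. Intermediate $t$ are covered by the locally uniform convergence $c_\alpha\to c_{\alpha^*}$.

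Put $\Lambda_n=n^{-1/2}\mathbb E\{\Psi_n(\alpha)\mid\mathcal G_\alpha^I\}$. Fourier inversion gives
$$
\Pi_n(\alpha):=\lambda^{-d}\mathbb E(\chi_\alpha\mid\mathcal G_\alpha^I)=(2\pi)^{-d}\int\hat\chi(\lambda t)\,e^{\mathrm it^\top\Lambda_n}\,c_\alpha(t/\sqrt n)^{n_I}\,dt .
$$
On $\{n_I\ge cn\}$, the integrand is bounded by $Ce^{-c|t|^2}$ for $|t|\le\sqrt n$. The rest of the integral is $O(\lambda^{-d}e^{-cn})$. The complementary event has exponentially small probability, and $\Pi_n\le C\lambda^{-d}$ always. Thus $\mathbb E\Pi_n(\alpha)\le C$.

This bound is unaffected by a shift of $\Psi_n$. Applying it to $n-3$ observations gives, for distinct $i,j,k$,
$$
\mathbb E(\chi_\alpha\mid O_i,O_j,O_k)\le C\lambda^d.\tag{S8}
$$

Let $\psi^I=\psi\,1(S\notin I)+\mathbb E(\psi\mid S\in I)\,1(S\in I)$. Suppose that $\sqrt n(\alpha_n-\alpha^*)\to h$. The analogue of $\psi^I$ at $\alpha_n$ converges to $\psi^I$ in $L^2$, and $\sqrt n\,\mathbb E\psi(O;\alpha_n)\to-h$. Hence $\Lambda_n=\mathbb G_n\psi^I-h+o_p(1)$. The preceding bounds and dominated convergence give
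$$
\Pi_n(\alpha_n)-\Big(\int\chi\Big)\gamma_I(\mathbb G_n\psi^I-h)\to0\quad\text{in }L^1,\tag{S9}
$$
where $\gamma_I$ is the centered normal density with covariance $\mathbb P(S\in I)\operatorname{Var}(\psi\mid S\in I)$.

### S2.2 Transfer to the fitted score

**Lemma 7.** *With probability tending to one, all the sets $\mathcal J_K(i)$ are the same at $\hat\alpha$ and at $\tilde\alpha$.*

*Proof.* The sample maximum of a square-integrable envelope is $o_p(\sqrt n)$. So, with probability tending to one, no score changes by more than $\lambda$ between these two parameter values.

The sign of $|S_i-S_j|-|S_k-S_j|$ is that of $(S_i-S_k)(S_i+S_k-2S_j)$. A match can therefore change only if one of these factors has absolute value at most $4\lambda$ at $\tilde\alpha$, for some distinct $i,j,k$.

For a fixed center and triple, this has probability at most $C\lambda$, because the score density is bounded. By (S7) and (S8), the probability that it occurs at $\tilde\alpha$ on $\Omega_n$ is at most
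$$C\lambda^{-d}\cdot n^3\cdot\lambda\cdot\lambda^d=Cn^{-1/2}.$$
Finally let $\bar h\to\infty$. ∎

**Lemma 8.** *Let $\mathcal Y_n(\alpha)$ be $\mathcal G_\alpha^I$-measurable, with values in a separable Banach space. Suppose $(\mathcal Y_n(\alpha_n),\mathbb G_n\psi^I)\Rightarrow(\mathcal Y,\Lambda)$ for every deterministic $\alpha_n\to\alpha^*$. Then $\mathcal Y_n(\tilde\alpha)\Rightarrow\mathcal Y$.*

*Proof.* Let $F$ be continuous, with $0\le F\le1$. By (S7),
$$\mathbb E\big[F\{\mathcal Y_n(\tilde\alpha)\}1(\Omega_n)\big]\le\sum_{\alpha\in\mathcal A_n}\lambda^d\,\mathbb E\big[F\{\mathcal Y_n(\alpha)\}\Pi_n(\alpha)\big].$$
In the coordinate $h=\sqrt n(\alpha-\alpha^*)$, each cube has volume $\lambda^d$. The right side is thus at most the integral over $|h|\le3\bar h$ of a uniformly bounded step function. By (S9), that function converges pointwise to $(\int\chi)\,\mathbb E\{F(\mathcal Y)\gamma_I(\Lambda-h)\}$.

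Since $\gamma_I$ integrates to one, the upper limit of the right side is at most $(1+2\varepsilon)^d\,\mathbb EF(\mathcal Y)$. Let $\bar h\to\infty$ and $\varepsilon\to0$. Applying the same bound to $1-F$ gives the matching lower limit. ∎

Now consider a statistic of the form
$$\mathcal T_n^D(\alpha)=\sum_i1(S_{\alpha,i}\in D)\,t_{n,\alpha}(i),$$
possibly centered at its expectation. Assume that $t_{n,\alpha}(i)$ depends on the data only through $O_i$, the counts $M_i(K)$ for $K\le K_n$, and the scores in $\mathcal J_{K_n}(i)$.

Choose disjoint intervals $D_1,D_2\subset I_0$ of positive probability. Divide each into three intervals of equal probability under the law of $S$, and call the middle ones $I_1,I_2$. Suppose that each of the four outer thirds contains at least $K_n$ units of each arm. Then, by (S2) and the definition of the matches:

- deleting the units in $I_1$ does not change $\mathcal T_n^{D_1^c}$;
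- deleting the units in $I_2$ does not change $\mathcal T_n^{D_1}$.

For each $\alpha$ near $\alpha^*$, the supposition fails with probability at most $Ce^{-cn}$. With probability tending to one, it therefore holds at every center in $\mathcal A_n$. We can thus replace the two statistics by their versions after deletion and apply Lemma 8, with $I_1$ and $I_2$ respectively. This has two consequences.

**(A)** If $\mathcal T_n^D(\alpha_n)=o_p(1)$ for $D=D_1,D_1^c$ and all $\alpha_n\to\alpha^*$, then $\mathcal T_n^{\mathbb R}(\tilde\alpha)=o_p(1)$.

**(B)** At $\alpha=\tilde\alpha$, we have $(\mathbb G_n\tilde\varphi,N_n^{\mathbb R})\Rightarrow(Z,\{\sigma B(1/K)\}_K)$, where $Z\sim N(0,V)$ is independent of $B$.

To prove (B), take $\mathcal T_n^D(\alpha)=(\mathbb G_n\{\tilde\varphi1(S_\alpha\in D)\},N_n^D)$. Since $\tilde\varphi1(S_{\alpha_n}\in D)\to\tilde\varphi1(S\in D)$ in $L^2$, Lemma 5 with $g=(\tilde\varphi1(S\in D),\psi^I)$ verifies the hypothesis of Lemma 8. Each of the two parts therefore has, at $\tilde\alpha$, the limit given by Lemma 5.

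Now let $\mathbb P(S\in D_1)\to0$. The limit of the $D_1$ part tends to zero in probability. The limit of the $D_1^c$ part tends in law to the one asserted. Testing against bounded Lipschitz functions proves (B).

### S2.3 Completing the expansion

By Lemma 7, we may use the matches at $\tilde\alpha$. Property (A) gives the following four statements at $\tilde\alpha$.

1. $\mathbb G_n(\varphi_{\tilde\alpha}-\varphi)=o_p(1)$, by Lemma 3.
2. Under Assumption 3(a), $n^{-1/2}\sum_j\omega_j=o_p(1)$, by Lemma 6(i).
3. For $g\in L^2$, $\max_{K\le K_n}|n^{-1}\sum_i\{W_i(K)-w(O_i)\}g(O_i)|=o_p(1)$, by (S4) and Lemmas 3 and 4.
4. $n^{-1}\sum_i\max_{K\le K_n}W_i(K)^2=O_p(1)$. For this, use (S4) and apply (A) after multiplying by an arbitrary sequence tending to zero.

Under Assumption 3(b), Lemma 6(ii) holds simultaneously at all $O(n^{3.5d})$ centers in $\mathcal A_n$, with probability tending to one. Hence $\max_K|b_n(K)|=o_p(1)$ at $\tilde\alpha$ in every case of Assumption 3.

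Next, we claim that
$$\tau(\alpha)-\tau=\dot\tau_\alpha^\top(\alpha-\alpha^*)+o(|\alpha-\alpha^*|).$$
This is immediate if the outcome model is correct. Otherwise, $\mathbb E(v_\alpha\xi_\alpha)=0$ and (S6) give $\tau(\alpha)-\tau=\mathbb E\{(v_\alpha-v_{\alpha^*})\xi_\alpha\}$. Assumption 4(iii) and Lemma 3 then prove the claim.

The gradient of $\hat\tau^{(\tilde\alpha,\beta)}(K)$ in $\beta$ is
$$n^{-1}\sum_i\big\{\partial_\beta u_1(X_i;\beta)-\partial_\beta u_0(X_i;\beta)-(2A_i-1)W_i(K)\,\partial_\beta u_{A_i}(X_i;\beta)\big\}.$$
By statement 3, its value at $\beta^*$ converges to $\dot\tau_\beta$ uniformly in $K$. By statement 4, the Cauchy–Schwarz inequality and dominated convergence, the same holds uniformly over shrinking neighborhoods of $\beta^*$.

Combining these facts with (S1), we obtain, uniformly in $K\le K_n$,
$$\sqrt n\{\hat\tau(K)-\tau\}=\mathbb G_n\tilde\varphi+N_n^{\mathbb R}(K)\big|_{\alpha=\tilde\alpha}+o_p(1).$$
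Property (B) gives the limit. If both models are correct, then $\dot\tau_\alpha=0$, and conditioning on $X$ gives $\dot\tau_\beta=0$. ∎

## S3 Proof for Theorem 3

Let $\mathcal E_n$ be the remainder in Theorem 2.

(i) For fixed $k$, we have $\sup_{K\ge k}|\mathcal E_n(K)|\Rightarrow\sigma\sup_{K\ge k}|B(1/K)|$. This limit tends to zero as $k\to\infty$, which proves sufficiency.

Conversely, suppose $\mathcal E_n(\hat K)=o_p(1)$. For each $k$ and $\delta>0$,
$$\limsup_n\mathbb P(\hat K\le k)\le\mathbb P\Big\{\sigma\min_{K\le k}|B(1/K)|\le\delta\Big\}.$$
The right side vanishes as $\delta\to0$.

(ii) The process $Z+\sigma B(1/K)$ has the same law as $B(V+\sigma^2/K)$. Apply the reflection principle on $[0,V+\sigma^2]$ to its supremum.

(iii) Put $\mathcal C(K)=1/K+\{B(1/K)-B(1)\}^2$, so that $\mathcal C(K)\to B(1)^2$. The sequence $KB(1/K)$ is a standard Gaussian random walk. By the law of the iterated logarithm, $\sqrt K\,B(1/K)\operatorname{sign}B(1)\ge1$ for infinitely many $K$. For large such $K$,
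$$\mathcal C(K)-B(1)^2\le2B(1/K)^2-2|B(1/K)|\,|B(1)|<0 .$$
The minimum is therefore attained at a finite $K$ and lies strictly below the limit at infinity.

For $K\ne L$, the difference $\mathcal C(K)-\mathcal C(L)$ is a nonzero polynomial in independent Gaussian increments, so it is almost surely nonzero. The minimizer is thus unique, and the minimum is separated from all other values. The criterion in (1) converges to $\sigma^2\mathcal C$ in $\ell^\infty$, jointly with the path. The continuous mapping theorem gives the stated limit.

The variable $B(1/K^*)$ is symmetric and independent of $Z$. Since $\mathcal C(K^*)\le\mathcal C(1)=1$, we have $|B(1/K^*)-B(1)|\le1$. Hence
$$\mathbb EB(1/K^*)^2\ge\mathbb E(|B(1)|-1)_+^2=4\{1-\Phi(1)\}-2\Phi'(1)>0.15 .$$

(iv) A random half of the sample is itself an independent sample from the same law, so (i) applies to both estimators. Therefore $\sqrt n\{\hat\tau^\dagger-\hat\tau(\hat K)\}$ equals $\sqrt n$ times the difference between the half-sample and full-sample means of $\tilde\varphi$, plus $o_p(1)$. By Markov's inequality, this remainder is also negligible conditionally on the data.

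The leading term has conditional variance tending to $V$. If $V>0$, the Lindeberg condition holds almost surely because $\tilde\varphi\in L^2$, and the central limit theorem for sampling without replacement (Hájek 1960) applies. If $V=0$, the variance bound suffices. ∎

## S4 Proofs for the examples

### S4.1 Proof for Proposition 1

(i) Assumption 4(ii) is invariant under nonsingular linear maps, so take $\psi(O;\alpha)=X\{A-e(X;\alpha)\}$. If it fails for $I$, there are $\alpha_n\to\alpha^*$, $r_n\to\infty$ and unit vectors $z_n\to z$ such that the conditional characteristic function at $r_nz_n$ has modulus tending to one.

Condition on $A$ and on all covariates except the continuous one, $x_1$. The limiting phase $x_1\mapsto z^\top x\{A-e(x;\alpha^*)\}$ is analytic. It is nonconstant unless $z^\top x$ vanishes identically in $x_1$.

In the nonconstant case, its critical points are isolated. Approximate the conditional density times $1(S\in I)$ in $L^1$ by a smooth function with compact support away from those points. The phases converge locally in $C^2$, so integration by parts shows that the oscillatory integral tends to zero.

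Since $1(S_{\alpha_n}\in I)\to1(S\in I)$ almost surely, the upper limit of the modulus is at most $\mathbb P(z^\top X=0\mid S\in I)<1$. This is a contradiction.

(ii) The inverse propensities have all moments, so Assumption 1 holds with $q=4$ and any $p>4$. Assumption 4(i) is standard for these estimators, and part (i) gives 4(ii). The formula $v_\alpha=1+\exp\{-(2A-1)\alpha^\top X\}$ gives 4(iii).

For Assumption 2, use the index $t=\alpha^\top X$ as coordinate, which does not change total variation. Write $X=\mu_\alpha(t)+\zeta_\alpha$, where $\mu_\alpha$ is affine and $\zeta_\alpha$ is an independent centered Gaussian vector. Let $e_a(x)=\mathbb P(A=a\mid X=x)$ and $\pi_a(t)=\mathbb Ee_a\{\mu_\alpha(t)+\zeta_\alpha\}$. Because $\log e_a$ is Lipschitz,
$$|\pi_a'(t)|\le C\pi_a(t),\qquad e_a\{\mu_\alpha(t)+\zeta\}/\pi_a(t)\le Ce^{C|\zeta|}.$$

The function $m_{a,\alpha}$ is the average of a polynomial against this last ratio, so its derivative in $t$ grows at most polynomially. The function $f_{a,\alpha}$ equals a normal density in $t$ times $\pi_a(t)(2+e^t+e^{-t})$, so its derivative is integrable. These bounds are uniform near $\alpha^*$, and $H_\alpha$ has Gaussian tails in $t$. Assumption 2 therefore holds for arbitrarily small $\nu>0$. Taking $p$ large and $\nu$ small verifies Assumption 3(a). ∎

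### S4.2 Proof for Proposition 2

Put $c_0=1/\log2$. On the support, $f_1(s)=c_0$, $f_0(s)=c_0(1-s)/s$, $m_1(s)=s$ and $m_0(s)=0$. Hence $\varphi=X+(2A-1)w\epsilon$, which has the stated variance. By (S1) and Lemma 2, it remains to find the limit of $b_n(K)$. Lemma 6(ii) covers $t=0$, so let $t>0$.

Put $h=K/(2nc_0)$ and $\delta_n=(K\log n)^{1/2}/n$. On the event (S5), the matches of a control unit $j$ are the treated units in a subinterval of the support of length $2h+O(\delta_n)$. Their mean is within $O(\delta_n)$ of the midpoint of that interval. It is therefore within $O(\delta_n)$ of the projection of $S_j$ onto $[1/3+h,\,2/3-h]$.

Since $\sqrt n\,\delta_n\to0$, only the controls within $h$ of an endpoint contribute to the limit. Using (S5) once more,
$$
b_n(K)=\frac{\sqrt n\,h^2}{2}\{f_0(1/3)-f_0(2/3)\}+o_p(1)=\frac{3\log2}{16}\,\frac{K^2}{n^{3/2}}+o_p(1).\qquad∎
$$
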